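# A SHORT PROOF OF THE WEAK SLATER MULTIPLIER RULE FOR NONSMOOTH MULTIOBJECTIVE SEMI-INFINITE PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kanzi and Nobakhtian stated a multiplier rule for weakly efficient solutions of locally Lipschitz semi-infinite problems in $\mathbb{R}^n$. It assumes pseudoconvex inequality constraints forming an upper semicontinuous family over a compact index set, infine equality constraints, and a Slater point. We prove the rule by one separation and one open covering of the index set, without subdifferential calculus. A separate argument shows that, under the same assumptions, the closure operation in the rule can be omitted.

**Key words:** *semi-infinite programming, weak efficiency, Slater condition, pseudoconvexity, Clarke subdifferential*

**Mathematics Subject Classification:** *90C34, 90C29, 49J52*

## 1 Introduction

Suppose that each constraint of an optimization problem permits a short step in a given direction. If there are finitely many constraints, one step length serves them all. In a semi-infinite problem this may fail, and a multiplier rule has to overcome that difficulty.

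Several approaches are available; see [11] for convex problems under Slater's condition, and [9, 13] for quasiconvex constraints. One approach passes to a finite subprogram through a Helly-type theorem, as in Borwein [2]. Another works with the supremum of the constraints; see [5] for locally Lipschitz data, and [3] for recent normal cone formulas involving approximate subgradients or subgradients at nearby points.

Kanzi and Nobakhtian [8] studied the problem

$$\begin{array}{lll} \text{(P)} & \inf\big(f_1(x), \ldots, f_m(x)\big) & \\ \text{s.t.} & g_j(x) \le 0 & j \in J, \\ & h_t(x) = 0 & t \in T, \end{array}$$

with locally Lipschitz data on $\mathbb{R}^n$ and possibly infinite index sets $J$ and $T$. Their main result [8, Theorem 3.2] is a necessary condition for weak efficiency under the weak Slater qualification recalled in Definition 3.1 below.

Their argument first estimates the subdifferential of $\max_j g_j$, using Clarke's theorem on suprema and the Pshenichnyi–Levin–Valadier theorem. It then invokes a contingent cone condition from [7], forms an auxiliary semi-infinite program, checks the Abadie qualification for that program, and applies a multiplier theorem from [6]. The initial estimate can fail under the stated hypotheses (Example 4.1).

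The proof given here needs none of these results, and no Helly-type theorem or multiplier rule for finite programs. It rests on one observation. Along a ray issuing from a feasible point, the set of strictly satisfied pseudoconvex constraints can only grow as the step shrinks. Compactness of $J$ therefore supplies a common step length.

The individual ingredients are classical. Separating and then tilting the direction toward a Slater point is standard in finite programming, and the covering argument is the one used for Dini's theorem. Lemma 2.3 is a form of the known quasiconvexity of pseudoconvex functions; see [12] for the smooth case and [1] for the nonsmooth case. We include its proof.

Section 2 collects the tools. Section 3 proves the theorem and then, as a supplement, removes the closure from its conclusion. Section 4 gives two examples concerning the hypotheses.

## 2 Notations and Preliminaries

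We write $conv(A)$ for the convex hull of $A\subseteq\mathbb{R}^n$ and $cone(A)$ for the set of finite nonnegative combinations of its elements, with $cone(\emptyset)=\{0\}$. For $\varphi$ Lipschitz near $x$, put

$$\varphi^\circ(x;v):=\limsup_{y\to x,\ s\downarrow0}\frac{\varphi(y+sv)-\varphi(y)}{s},\qquad \partial^c\varphi(x):=\{\xi\mid\langle\xi,v\rangle\le\varphi^\circ(x;v)\ \ \forall v\in\mathbb{R}^n\}.$$

By [4, Proposition 2.1.2], the set $\partial^c\varphi(x)$ is nonempty, convex and compact, and

$$\varphi^\circ(x;v)=\max\{\langle\xi,v\rangle\mid\xi\in\partial^c\varphi(x)\}.\tag{2.1}$$

In particular, $\varphi^\circ(x;\cdot)$ is sublinear. Taking $y=x$ in the definition gives

$$\varphi^\circ(x;v)<0\quad\Longrightarrow\quad\varphi(x+sv)<\varphi(x)\ \text{ for all small } s>0.\tag{2.2}$$

We use the separation theorem in the following standard form.

**Theorem 2.1.** *Let $C\subseteq\mathbb{R}^n$ be nonempty, compact and convex, and let $K\subseteq\mathbb{R}^n$ be a closed convex cone. If $0\notin C+K$, then some $d$ satisfies $\langle c,d\rangle<0$ for all $c\in C$ and $\langle k,d\rangle\le0$ for all $k\in K$.*

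**Definition 2.2.** A locally Lipschitz function $\varphi:\mathbb{R}^n\to\mathbb{R}$ is

- *pseudoconvex at $x$* if, for every $y$, the inequality $\varphi^\circ(x;y-x)\ge0$ implies $\varphi(y)\ge\varphi(x)$;
- *infine at $x$* if $\varphi(y)-\varphi(x)=\langle\xi,y-x\rangle$ for every $y$ and every $\xi\in\partial^c\varphi(x)$.

When no point is named, the property is required at every point.

**Lemma 2.3.** *If $\varphi$ is pseudoconvex, $\varphi(a)\le0$ and $\varphi(b)<0$, then $\varphi<0$ at every point strictly between $a$ and $b$.*

*Proof.* Otherwise the maximum of $\varphi$ on $[a,b]$ is nonnegative and is attained at some $z$ strictly between $a$ and $b$. For small $s>0$ the point $y_s:=z-s(b-z)$ lies in $[a,b]$, so

$$\varphi^\circ(z;b-z)\ge\limsup_{s\downarrow0}\frac{\varphi(z)-\varphi(y_s)}{s}\ge0.$$

Pseudoconvexity at $z$ gives $\varphi(b)\ge\varphi(z)\ge0$, a contradiction. □

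## 3 Necessary Conditions

**Definition 3.1** ([8]). The *weak Slater constraint qualification* (WSCQ) for (P) consists of the following requirements.

(i) Every $g_j$ is pseudoconvex and every $h_t$ is infine.

(ii) $J$ is a compact subset of $\mathbb{R}^p$.

(iii) The map $(j,x)\mapsto g_j(x)$ is upper semicontinuous.

(iv) Some $x_0$ satisfies $g_j(x_0)<0$ for all $j\in J$ and $h_t(x_0)=0$ for all $t\in T$.

Let $S$ be the feasible set of (P). A point $\hat x\in S$ is *weakly efficient* if no $x\in S$ has $f_i(x)<f_i(\hat x)$ for all $i$. For $\hat x\in S$, put $J(\hat x):=\{j\in J\mid g_j(\hat x)=0\}$ and

$$\mathcal B(\hat x):=\bigcup_{j\in J(\hat x)}\partial^cg_j(\hat x),\qquad \mathcal D(\hat x):=\bigcup_{t\in T}\big(\partial^ch_t(\hat x)\cup-\partial^ch_t(\hat x)\big).$$

The next statement is [8, Theorem 3.2], with a misprint corrected as explained in Remark 3.3.

**Theorem 3.2.** *Let WSCQ hold and let $\hat x$ be weakly efficient for (P). Then there are $\alpha_1,\dots,\alpha_m\ge0$ with sum $1$ such that*

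$$0\in\sum_{i=1}^m\alpha_i\partial^cf_i(\hat x)+\overline{cone}\big(\mathcal B(\hat x)\cup\mathcal D(\hat x)\big).\tag{3.1}$$

*Proof.* Translate so that $\hat x=0$, and suppose that no such $\alpha_i$ exist. Apply Theorem 2.1 to the compact set $conv\big(\bigcup_i\partial^cf_i(0)\big)$ and the closed cone in (3.1). By (2.1), we obtain $d$ with

$$f_i^\circ(0;d)<0\ \ \forall i,\qquad g_j^\circ(0;d)\le0\ \ \forall j\in J(0),\qquad\langle\eta,d\rangle=0\ \ \forall\eta\in\mathcal D(0).$$

Choose $\varepsilon>0$ so small that $v:=d+\varepsilon x_0$ still satisfies $f_i^\circ(0;v)<0$ for all $i$. By (2.2), the point $sv$ strictly improves every objective for all small $s>0$. We reach a contradiction by showing that it is also feasible.

Since $h_t$ is infine and $h_t(0)=0$, we have $h_t=\langle\eta,\cdot\rangle$ for $\eta\in\partial^ch_t(0)$. This linear function vanishes at $d$ and at $x_0$, hence at $sv$.

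For the inequalities, consider the sets

$$U_s:=\{j\in J\mid g_j(sv)<0\},\qquad s>0.$$

They are open in $J$ by (iii). They grow as $s$ decreases, by Lemma 2.3 with $a=0$ and $b=sv$. They also cover $J$. Indeed, if $g_j(0)<0$, then $j\in U_s$ for small $s$ by continuity of $g_j$. If $g_j(0)=0$, then $g_j(x_0)<g_j(0)$, so pseudoconvexity gives $g_j^\circ(0;x_0)<0$. Hence

$$g_j^\circ(0;v)\le g_j^\circ(0;d)+\varepsilon g_j^\circ(0;x_0)<0,$$

and $j\in U_s$ for small $s$ by (2.2).

As $J$ is compact, $U_s=J$ for all small $s>0$. Thus $sv\in S$ for all such $s$, contradicting weak efficiency. □

**Remark 3.3.** The statement in [8] prints $\mathcal B(\hat x)+\mathcal D(\hat x)$ inside the cone, whereas its proof and its application in [8, Theorem 3.3] use the union. The sum cannot be meant literally. For the problem of minimizing $x_2$ subject to $x_1\le0$ and $x_2=0$, at the origin, it would require $(0,-1)\in cone\{(1,1),(1,-1)\}$.

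**Remark 3.4.** The proof allows $J$, $J(\hat x)$ or $T$ to be empty. It uses upper semicontinuity only in $j$, for each fixed $x$. The objectives need only be finite and Lipschitz near $\hat x$, so they may take the value $+\infty$ elsewhere.

In [8, Theorem 3.3], Karush–Kuhn–Tucker multipliers are deduced from (3.1) under the extra assumption that $cone\big(\mathcal B(\hat x)\cup\mathcal D(\hat x)\big)$ is closed. The following supplement shows that this assumption always holds under WSCQ. Its case $T=\emptyset$ gives [8, Corollary 3.4].

**Theorem 3.5.** *Let WSCQ hold and let $\hat x\in S$. Then $cone\big(\mathcal B(\hat x)\cup\mathcal D(\hat x)\big)$ is closed. If $\hat x$ is weakly efficient, then*

$$0\in\sum_{i=1}^m\alpha_i\partial^cf_i(\hat x)+\sum_{j\in J(\hat x)}\beta_j\partial^cg_j(\hat x)+\sum_{t\in T}\gamma_t\partial^ch_t(\hat x)\tag{3.2}$$

*for some $\alpha_i\ge0$ with sum $1$ and some finitely supported families $\beta_j\ge0$, $\gamma_t\in\mathbb{R}$.*

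*Proof.* Again let $\hat x=0$. We first find a compact set that generates $cone\big(\mathcal B(0)\big)$. With $\Sigma$ the unit sphere of $\mathbb{R}^n$, put

$$E:=\{(j,u)\in J\times\Sigma\mid g_j(x)\ge0\text{ whenever }\langle u,x\rangle>0\}.$$

Its complement in $J\times\Sigma$ is the union over $x$ of the open sets $\{(j,u)\mid g_j(x)<0,\ \langle u,x\rangle>0\}$. Hence $E$ is compact, and so is its projection $N$ on $\Sigma$. For $(j,u)\in E$, continuity of $g_j$ gives

$$\langle u,x\rangle\ge0\quad\Longrightarrow\quad g_j(x)\ge0.\tag{3.3}$$

Taking $x=0$ and $x=x_0$ shows that $j\in J(0)$ and $\langle u,x_0\rangle<0$.

We claim that $cone(N)=cone\big(\mathcal B(0)\big)$. Let $j\in J(0)$ and $\xi\in\partial^cg_j(0)$. By pseudoconvexity, $\langle\xi,x\rangle\ge0$ implies $g_j(x)\ge0$. Thus $\xi\ne0$ by (iv), and $\xi/\|\xi\|\in N$.

Conversely, let $(j,u)\in E$. If the ray $\mathbb{R}_+u$ missed $\partial^cg_j(0)$, Theorem 2.1 with $K=-\mathbb{R}_+u$ would give $d$ with $g_j^\circ(0;d)<0$ and $\langle u,d\rangle\ge0$. Then (2.2) would contradict (3.3). So $u$ is a positive multiple of an element of $\partial^cg_j(0)$, and the claim follows.

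The cone in the theorem is therefore $cone(N)+L$, where $L:=span\big(\mathcal D(0)\big)$. Each $h_t$ is linear and vanishes at $x_0$, so $x_0\perp L$. If $N=\emptyset$, the cone is the closed subspace $L$. Otherwise, suppose that

$$y_k=\lambda_kc_k+w_k\to y,\qquad\lambda_k\ge0,\quad c_k\in conv(N),\quad w_k\in L.$$

Along a subsequence, $c_k\to c\in conv(N)$, and $\langle c,x_0\rangle<0$. Then $\lambda_k=\langle y_k,x_0\rangle/\langle c_k,x_0\rangle$ converges to some $\lambda\ge0$, and $y-\lambda c=\lim w_k\in L$. This proves closedness.

Finally, drop the closure in (3.1) and collect the terms belonging to each constraint. Since $\partial^cg_j(0)$ is convex and $\partial^ch_t(0)$ is a singleton, we obtain (3.2). □

## 4 Examples

In both examples $n=m=1$, $J=[0,1]$, $T=\emptyset$, $\hat x=0$, and

$$g_0(x)=x,\qquad g_j(x)=x+j\,\psi(x/j)\quad(0<j\le1),$$

where $\psi$ is smooth and bounded with $\psi(0)<0$. Thus $g_j(x)$ is jointly continuous, $0\in S$, $J(0)=\{0\}$ and $\mathcal B(0)=\{1\}$.

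The first example shows that WSCQ does not imply the inclusion $\partial^cG(\hat x)\subseteq conv\big(\mathcal B(\hat x)\big)$ for $G:=\max_jg_j$, which is formula (3.2) of [8].

**Example 4.1.** Take $\psi(u)=\arctan(u-1)$. Since $1\le g_j'\le2$, every $g_j$ is pseudoconvex and $G$ is Lipschitz. WSCQ holds with $x_0=-1$, and $0$ minimizes $f_1(x)=-x$ on $S=(-\infty,0]$. However, $G(0)=0$ and $G(2j)\ge g_j(2j)=2j(1+\pi/8)$ for $0<j\le1$. Hence $G^\circ(0;1)>1$, and $\partial^cG(0)\not\subseteq\{1\}$.

The second example shows that pseudoconvexity at $\hat x$ alone would not suffice in Theorem 3.2.

**Example 4.2.** Take $\psi(u)=-2\cos(\pi u)$. Every $g_j$ is pseudoconvex at $0$, because $g_j'(0)=1$ and $g_j(x)\ge-2j=g_j(0)$ for $x\ge0$. Requirements (ii)–(iv) hold with $x_0=-3$.

Since $g_j(-j)=j>0$ for $0<j\le1$, we have $S\subseteq(-\infty,-1)\cup\{0\}$. Hence $0$ minimizes $f_1(x)=x+x^2$ on $S$. But (3.1) reads $0\in1+[0,\infty)$, which is false.

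**Remark 4.3.** For $T=\emptyset$, the Mangasarian–Fromovitz qualification of [8] asks only for (ii), (iii) and a direction $d^*$ with $g_j^\circ(\hat x;d^*)<0$ for all $j\in J(\hat x)$. Example 4.2 satisfies it with $d^*=-1$. The other multiplier rule of that paper, [8, Theorem 3.6], which asserts (3.2) under this qualification, therefore needs an additional hypothesis.
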